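# INCOHERENT SUBSPACES AT THE WELCH BOUND: CONSTRUCTIONS AND THRESHOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how incoherent a very large dictionary of subspaces can be. For $r$-dimensional subspaces of $\mathbb{R}^d$, the Welch bound keeps the mutual subspace incoherence above roughly $\sqrt{r/d}$. Only $O(d^2)$ subspaces can reach this value, and random subspaces miss it by a factor of about two. We show that $m$ subspaces can come within a factor $1+\epsilon$ of it once $d/r$ is large and $r$ exceeds a polynomial in $d/r$ and $\log m$. At fixed redundancy $d/r$, this gives $\exp(d^{c})$ subspaces. The result identifies the ambient dimension needed to certify subspace-sparse separation by incoherence. The same method shows that, at any fixed order and up to an arbitrarily small loss, restricted isometry bounds met by a certain constant number of subspaces are met by $\exp(d^c)$ subspaces. Hence the largest size of an incoherent dictionary jumps from bounded to stretched exponential across a single curve. This curve meets the Welch bound at every integer redundancy and at the Jones indices $4\cos^2(\pi/\ell)$, and lies strictly above it for redundancies in $(2,2.19]$.

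**Index Terms**— subspace sparse, subspace incoherence, Welch bound, Grassmannian packing, restricted isometry.

## 1. INTRODUCTION

A signal is $k$-subspace sparse with respect to a dictionary of subspaces $S_1,\ldots,S_m\subseteq\mathbb{R}^d$ if

$$\boldsymbol y=\sum_{i\in T}\boldsymbol z_i,\qquad \boldsymbol z_i\in S_i,\quad |T|\le k. \tag{1}$$

Ganesh, Zhou and Ma [1] showed that Subspace Matching Pursuit (SMP) and Subspace Base Pursuit (SBP) separate every such signal when

$$k<\frac12\left(1+\frac1\mu\right), \tag{2}$$

where $\mu$ is the cosine of the smallest angle between two of the subspaces. See also [2]. Condition (2) is attractive because $\mu$ can be computed. Its reach depends on a packing problem: how small can $\mu$ be when the dictionary is very large?

For subspaces of dimension $r$, the Welch bound [3, 4, 5] reads

$$\mu^2\ge\frac{mr-d}{d(m-1)}. \tag{3}$$

The right hand side tends to $r/d$ as $m$ grows. Dictionaries with $\mu^2\le r/d$ come from algebraic constructions [3, 6, 7], and they have at most $(d-1)(d+2)$ members [4, 6]. For $d=2r$, combining Clifford algebras with almost orthogonal vectors, as in [8], gives polynomially many subspaces near the bound.

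Gaussian dictionaries can be far larger, but they stay away from the bound. If $r/d\to\alpha<1/2$, two independent Gaussian subspaces already have $\mu\ge 2\sqrt{\alpha(1-\alpha)}-o(1)$ with high probability [9]. We know of no earlier superpolynomial family whose incoherence approaches $\sqrt{r/d}$.

We close this gap from the side of the constructions. For example, take subspaces of dimension $0.49d$, with $d$ large. By (3), at most 69 of them can be pairwise $46^\circ$ apart. Two Gaussian ones are less than $1.2^\circ$ apart. Theorem 1 gives $\exp(d^c)$ of them that are pairwise $44^\circ$ apart.

The construction lifts a small structured dictionary to a large one, with an error that does not grow with the number of lifting steps. Three ingredients are borrowed. The mutually unbiased decompositions are those of Farkas, Kaniewski and Nayak [10]. Naming $m$ objects by almost orthogonal states in dimension $O(\log m)$ is the idea of quantum fingerprinting [11]. Choosing the first success in a shared sequence of trials is familiar from correlated sampling [12]. The new steps are Lemmas 2 and 4.

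## 2. SUBSPACE INCOHERENCE AND LIFTING

**Notation:** All projections are orthogonal, $\|\cdot\|$ is the Euclidean or operator norm, and $[m]\doteq\{1,\ldots,m\}$. Logarithms are natural. We write $\tau$ for the trace divided by the ambient dimension. If $P_i$ projects onto $S_i$, then $\mu=\max_{i\ne j}\|P_iP_j\|$. The *density* of a dictionary is $\min_i\tau(P_i)$.

Passing to subspaces of the $S_i$, or taking a direct sum of copies of a dictionary, does not increase $\mu$. Regarding $\mathbb{C}^D$ as $\mathbb{R}^{2D}$ preserves products, norms and densities, so complex examples give real ones.

The only randomness we need is the following standard estimate.

**Lemma 1.** Let $q,m\ge2$ and $s\ge2\log(2qm^2)$ be integers. For each $i\in[m]$ there are mutually orthogonal rank-$s$ projections $\Theta_{i,1},\ldots,\Theta_{i,q}$ on $\mathbb{R}^{qs}$ such that

$$\|\Theta_{i,a}\Theta_{j,a}\|\le 5/\sqrt q\qquad\text{for all } a \text{ and all } i\ne j.$$

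*Proof.* We may assume $q\ge25$, since otherwise the bound is trivial. Rotate a fixed orthogonal decomposition by $m$ independent uniformly random orthogonal matrices.

Fix $a$ and $i\ne j$. By rotation invariance, we may take the range of $\Theta_{j,a}$ to be the first $s$ coordinates, and the range of $\Theta_{i,a}$ to be the column span of a $qs\times s$ standard Gaussian matrix $G$. If $G_0$ consists of the first $s$ rows of $G$, then

$$\|\Theta_{i,a}\Theta_{j,a}\|\le\sigma_{\max}(G_0)/\sigma_{\min}(G).$$

For an $N\times s$ standard Gaussian matrix with $N\ge s$, each of the events $\sigma_{\max}>\sqrt N+\sqrt s+t$ and $\sigma_{\min}<\sqrt N-\sqrt s-t$ has probability at most $e^{-t^2/2}$ [13, Theorem II.13]. With $t=\sqrt s$, the ratio is at most $3/(\sqrt q-2)\le5/\sqrt q$, except with probability $2e^{-s/2}$. The total failure probability is at most $qm^2e^{-s/2}\le1/2$. □

Given a projection $\Pi$ on $\mathbb{R}^h$ and an integer $K$, define

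$$Q_c(\Pi)\doteq(I-\Pi)^{\otimes(c-1)}\otimes\Pi\otimes I^{\otimes(K-c)},\qquad c\in[K].$$

These projections are mutually orthogonal. Informally, $Q_c(\Pi)$ says that $c$ is the first tensor factor lying in the range of $\Pi$. The *lift* of $D\times D$ matrices $E_1,\ldots,E_K$ is

$$L_\Pi(E_1,\ldots,E_K)\doteq\sum_{c=1}^K Q_c(\Pi)\otimes E_c.$$

It is zero when $K=0$, and satisfies

$$L_\Pi(E_1,\ldots,E_K)=\Pi\otimes I\otimes E_1+(I-\Pi)\otimes L_\Pi(E_2,\ldots,E_K). \tag{4}$$

If the $E_c$ are projections, so is their lift. If moreover $\tau(\Pi)=1/q$ and $\tau(E_c)\ge\alpha$ for all $c$, then

$$\tau\big(L_\Pi(E_1,\ldots,E_K)\big)\ge\alpha\big(1-(1-1/q)^K\big). \tag{5}$$

Thus the lift retains almost all the density when $K\gg q$.

If we assign $m>K$ labels to $K$ classes, two labels must share a class. The lift avoids this. Label $i$ uses its own projection $\Pi_i$, and one tensor factor cannot lie in the ranges of two almost orthogonal projections. The difficulty is that each factor contributes an error of order $q^{-1/2}$, while there are more than $q$ factors. The next lemma shows that these errors do not add up.

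**Lemma 2.** Let $\Pi,\Pi'$ be projections with $\|\Pi\Pi'\|\le\eta<1$. Let $E_c,E_c'$, $c\in[K]$, be projections such that

$$\|E_cE'_{c'}\|\le\nu\quad(c\ne c'),\qquad \|E_cE'_c\|\le\lambda,$$

where $\nu\ge0$ and $\nu+\eta\lambda\le\lambda$. Then

$$\|L_\Pi(E_1,\ldots,E_K)\,L_{\Pi'}(E'_1,\ldots,E'_K)\|\le\nu+\eta\lambda .$$

*Proof.* Let $W$ be the sum of the ranges of $\Pi$ and $\Pi'$. Both projections preserve $W$ and vanish on $W^\perp$. We first show that

$$\big\|(I-\Pi)(I-\Pi')|_W\big\|\le\eta. \tag{6}$$

Let $V$ be the concatenation of orthonormal bases of the two ranges. Then $V^TV\succeq(1-\eta)I$, so $\Pi+\Pi'=VV^T\succeq(1-\eta)I$ on $W$. Hence $(I-\Pi)+(I-\Pi')\preceq(1+\eta)I$ on $W$. For unit vectors $\boldsymbol u\in W\cap\ker\Pi$ and $\boldsymbol v\in W\cap\ker\Pi'$, this gives

$$1+|\langle\boldsymbol u,\boldsymbol v\rangle|=\|\boldsymbol u\boldsymbol u^T+\boldsymbol v\boldsymbol v^T\|\le1+\eta,$$

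which proves (6).

We now use induction on $K$, the case $K=0$ being trivial. Put

$$P=L_\Pi(E_2,\ldots,E_K),\quad P'=L_{\Pi'}(E'_2,\ldots,E'_K),\quad E=I\otimes E_1,\quad E'=I\otimes E_1'.$$

By induction, $\|PP'\|\le\nu+\eta\lambda\le\lambda$. The matrix $EP'$ is block diagonal, and its nonzero blocks have the form $E_1E_c'$ with $c\ge2$. Therefore $\|EP'\|\le\nu$, and likewise $\|PE'\|\le\nu$.

By (4), the product of the two lifts is $X+Y$, where

$$\begin{aligned}
X&=\Pi(I-\Pi')\otimes EP'+(I-\Pi)\Pi'\otimes PE',\\
Y&=\Pi\Pi'\otimes EE'+(I-\Pi)(I-\Pi')\otimes PP'.
\end{aligned}$$

This product is block diagonal with respect to the splitting $W^\perp\oplus W$ of the first tensor factor. On the $W^\perp$ block it equals $I\otimes PP'$, which obeys the required bound.

Consider the $W$ block. The two summands of $X$ have orthogonal column spaces and orthogonal row spaces, so $\|X\|$ is the larger of their norms. Hence $\|X\|\le\nu$. The same observation applies to $Y$, and (6) gives $\|Y\|\le\eta\lambda$ on this block. □

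## 3. DICTIONARIES AT THE WELCH BOUND

To apply Lemma 2, we need $K$ classes of subspaces that are optimally incoherent across classes. Within a class, a constant multiple of the optimum is enough.

**Lemma 3.** Let $n,m\ge2$, $K\ge1$ and $s\ge2\log(2nm^2)$ be integers. In dimension $2(n^2s)^K$ there are real projections $E_{c,i}$, $c\in[K]$, $i\in[m]$, with $\tau(E_{c,i})=1/n$ and

$$\|E_{c,i}E_{c',j}\|\le\frac1{\sqrt n}\quad(c\ne c'),\qquad \|E_{c,i}E_{c,j}\|\le\frac5{\sqrt n}\quad(i\ne j).$$

*Proof.* We begin as in [10, Theorem 2.16]. Let $\omega$ be a primitive $n$th root of unity. On $\mathbb{C}^n$, let $X$ be the cyclic shift and let $Z=\operatorname{diag}(1,\omega,\ldots,\omega^{n-1})$. The unitaries

$$U_c=Z^{\otimes(c-1)}\otimes X\otimes I^{\otimes(K-c)}$$

satisfy $U_c^n=I$ and $U_cU_{c'}=\omega^{\pm1}U_{c'}U_c$ for $c\ne c'$. Their spectral projections

$$F_{c,a}=\frac1n\sum_{t=0}^{n-1}\omega^{-at}U_c^t,\qquad a\in[n],$$

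have normalized trace $1/n$. For $c\ne c'$ and $0<t<n$, the matrix $U_{c'}^t$ moves each eigenspace of $U_c$ to a different one. Thus $F_{c,a}F_{c',b}F_{c,a}=F_{c,a}/n$, and $\|F_{c,a}F_{c',b}\|=1/\sqrt n$. Regard these projections as real matrices of size $2n^K$.

Take $\Theta_{i,a}$ from Lemma 1 with $q=n$. Let $\Theta^{(c)}_{i,a}$ denote its action on the $c$th factor of $(\mathbb{R}^{ns})^{\otimes K}$, and define

$$E_{c,i}\doteq\sum_{a=1}^n\Theta^{(c)}_{i,a}\otimes F_{c,a}.$$

This is a projection of normalized trace $1/n$. For $c\ne c'$,

$$E_{c,i}E_{c',j}=\sum_{a,b}\Theta^{(c)}_{i,a}\Theta^{(c')}_{j,b}\otimes F_{c,a}F_{c',b}.$$

The matrices $\Theta^{(c)}_{i,a}\Theta^{(c')}_{j,b}$ are mutually orthogonal projections, so the norm is $1/\sqrt n$. Finally,

$$E_{c,i}E_{c,j}=\sum_a\Theta^{(c)}_{i,a}\Theta^{(c)}_{j,a}\otimes F_{c,a}$$

has norm $\max_a\|\Theta_{i,a}\Theta_{j,a}\|\le5/\sqrt n$ when $i\ne j$. □

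---

**Algorithm 1** Lifted Dictionary.

**Input:** Integers $n\ge2$ and $m\ge3$, and an accuracy $\epsilon\in(0,1]$.

1. Set $q=\lceil625/\epsilon^2\rceil$, $K=\lceil q\log(4/\epsilon)\rceil$ and $s=\lceil2\log(2qnm^2)\rceil$.
2. By Lemma 1, choose rank-$s$ projections $\Pi_1,\ldots,\Pi_m$ on $\mathbb{R}^{qs}$ with $\|\Pi_i\Pi_j\|\le5/\sqrt q$ for $i\ne j$.
3. Choose $E_{c,i}$ by Lemma 3.

**Output:** The projections $P_i=L_{\Pi_i}(E_{1,i},\ldots,E_{K,i})$, $i\in[m]$.

---

Each of the two random choices succeeds with probability at least $1/2$. Success can be checked by singular value computations.

**Theorem 1.** There is an absolute constant $C$ with the following property. Let $n\ge2$ and $m\ge3$ be integers, and let $0<\epsilon\le1$. If

$$r\ge\left(\frac{n\log m}{\epsilon}\right)^{C\epsilon^{-2}\log(2/\epsilon)}\qquad\text{and}\qquad d\ge(1+\epsilon)\,n\,r, \tag{7}$$

then $\mathbb{R}^d$ contains $m$ subspaces of dimension $r$ with

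$$\mu\le\frac{1+\epsilon}{\sqrt n}. \tag{8}$$

*Proof.* Run Algorithm 1. Apply Lemma 2 with $\nu=1/\sqrt n$, $\lambda=5/\sqrt n$ and $\eta=5/\sqrt q\le\epsilon/5$. Since $\nu+\eta\lambda\le(1+\epsilon)/\sqrt n\le\lambda$, the output satisfies (8).

The $P_i$ act in dimension $d_0=2(qn^2s^2)^K$. They have a common rank $r_0$, and (5) gives $r_0\ge(1-\epsilon/4)d_0/n$.

Put $z=(n\log m)/\epsilon\ge2$. Then $q=O(z^2)$, $s=O(z)$ and $K=O(\epsilon^{-2}\log(2/\epsilon))$. For a sufficiently large $C$, condition (7) therefore implies $r\ge4d_0/\epsilon\ge4r_0/\epsilon$.

Take the direct sum of $\lceil r/r_0\rceil$ copies of the dictionary, and cut each subspace down to dimension $r$. The ambient dimension is at most

$$\left(1+\frac\epsilon4\right)\frac r{r_0}\,d_0\le\frac{1+\epsilon/4}{1-\epsilon/4}\,nr\le(1+\epsilon)nr\le d. \qquad\square$$

For fixed $n$ and $\epsilon$, Theorem 1 gives $\exp(d^c)$ subspaces for all large $d$, with $c$ of order $\epsilon^2/\log(2/\epsilon)$. Some slack is necessary, because $\mu^2\le r/d$ forces $m=O(d^2)$.

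We can now answer the packing question and determine the reach of condition (2).

**Theorem 2.**

(a) Suppose that $d/r\to\infty$, $mr/d\to\infty$ and $(d/r)\log m=r^{o(1)}$. Then the least incoherence of $m$ subspaces of dimension $r$ in $\mathbb{R}^d$ is $(1+o(1))\sqrt{r/d}$.

(b) Let $k\ge1$, $m\ge3$ and $N=(2k-1)^2$. Every dictionary of $m$ subspaces of dimension $r$ that satisfies (2) has

$$d>\frac{m}{m+N-1}\,Nr.$$

Conversely, if $r\ge(\log m)^{C(k)}$ for a suitable constant $C(k)$, there is such a dictionary with $d=(N+2)r$. For this dictionary, SMP and SBP separate every $k$-subspace sparse signal.

*Proof.* (a) The lower bound is (3). For the upper bound, fix $\epsilon$ and let $n=\lfloor d/((1+\epsilon)r)\rfloor$. Condition (7) eventually holds, and Theorem 1 gives $\mu\le(1+\epsilon)^{3/2}(1+o(1))\sqrt{r/d}$. Now let $\epsilon\to0$.

(b) Condition (2) says that $\mu^2<1/N$. Substituting in (3) gives the lower bound. For the converse, apply Theorem 1 with $n=N+1$ and $\epsilon=1/(3N)$. Then $(1+\epsilon)^2/n<1/N$ and $(1+\epsilon)n\le N+2$. Separation under (2) is [1, Theorems 1 and 4]. □

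In comparison, for fixed $k\ge2$ and $r\to\infty$, a Gaussian dictionary of density $\alpha$ can satisfy (2) only if $4\alpha(1-\alpha)\le1/N+o(1)$. This requires $d\ge(4N-2-o(1))r$.

## 4. BEYOND PAIRS OF SUBSPACES

The lift preserves much more than incoherence. On any $k$ labels, it is close to a direct sum of assignments in which no two labels share a class.

**Lemma 4.** Let $\Pi_1,\ldots,\Pi_m$ be projections on $\mathbb{R}^h$ with $\|\Pi_i\Pi_j\|\le\eta<1/k$ for $i\ne j$. Let $T\subseteq[m]$ with $|T|\le k$. There are an orthogonal decomposition $(\mathbb{R}^h)^{\otimes K}=\bigoplus_p H_p$ and maps $\phi_p:T\to\{0,1,\ldots,K\}$ with the following properties.

(i) Each $\phi_p$ takes each nonzero value at most once.

(ii) For every $i\in T$ and all matrices $E_1,\ldots,E_K$ of norm at most one, with $E_0\doteq0$,

$$\Big\|L_{\Pi_i}(E_1,\ldots,E_K)-\bigoplus_p I_{H_p}\otimes E_{\phi_p(i)}\Big\|\le4k|T|\eta. \tag{9}$$

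*Proof.* We use induction on $K$, for all $T$ at once. The cases $K=0$ and $T=\emptyset$ are trivial.

Let $V_i$ be an orthonormal basis matrix for the range of $\Pi_i$. Let $V=[V_i]_{i\in T}$, and let $W$ be its column space. Since $\|V^TV-I\|\le k\eta<1$, the matrix $\tilde V=V(V^TV)^{-1/2}$ is an isometry onto $W$ with $\|V-\tilde V\|\le k\eta$. Its blocks $\tilde V_i$ give an orthogonal decomposition $W=\bigoplus_{l\in T}W_l$. The corresponding projections $\tilde\Pi_i=\tilde V_i\tilde V_i^T$ satisfy $\|\Pi_i-\tilde\Pi_i\|\le2k\eta$.

Write $L_i'=L_{\Pi_i}(E_2,\ldots,E_K)$. By (4), the lifts with $i\in T$ are block diagonal with respect to $W^\perp\oplus W$ in the first factor.

On the $W^\perp$ block they equal $I\otimes L_i'$. The induction hypothesis for $T$, with classes $2,\ldots,K$, gives (9) there.

On the $W$ block, replace $\Pi_i$ by $\tilde\Pi_i$ in the first factor only. The change is $(\tilde\Pi_i-\Pi_i)\otimes(I\otimes E_1-L_i')$, which has norm at most $4k\eta$. The modified matrices are block diagonal with respect to the $W_l$. On the $W_l$ block, label $l$ has the matrix $I\otimes E_1$, and every other label $i$ has $I\otimes L_i'$. Assign class $1$ to $l$, and apply the induction hypothesis to $T\setminus\{l\}$ with classes $2,\ldots,K$. The total error on the $W$ block is at most $4k\eta+4k(|T|-1)\eta$.

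The error on the whole space is the larger of the errors on the two blocks. □

We say that a dictionary has *bounds $(a,b)$ of order $k$* if

$$a\Big(\sum_{i\in T}\|\boldsymbol z_i\|^2\Big)^{1/2}\le\Big\|\sum_{i\in T}\boldsymbol z_i\Big\|\le b\Big(\sum_{i\in T}\|\boldsymbol z_i\|^2\Big)^{1/2}$$

whenever $|T|\le k$ and $\boldsymbol z_i\in S_i$. These are the block restricted isometry bounds. For $k=2$, the best ones are $(\sqrt{1-\mu},\sqrt{1+\mu})$.

**Theorem 3.** For $k\ge2$ and $0<\epsilon<1$ there is an integer $K=O(k^5\epsilon^{-2}\log(2/\epsilon))$ with the following property. Suppose that some dictionary of $K$ subspaces, in any dimension $D$, has density at least $\alpha>0$ and bounds $(a,b)$ of order $k$, where $0\le a\le1\le b$.

Then there is $c=c(k,\epsilon,D)>0$ such that, for all large $d$, the space $\mathbb{R}^d$ contains a dictionary of at least $\exp(c\,d^{1/K})$ subspaces with density at least $(1-\epsilon)\alpha$ and bounds $(a-\epsilon,b+\epsilon)$ of order $k$.

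*Proof.* Let $q=\lceil1600k^5/\epsilon^2\rceil$ and $K=\lceil q\log(4/\epsilon)\rceil$. Let $E_1,\ldots,E_K$ be the projections of the given dictionary. For a large integer $s$, Lemma 1 supplies $m=\lfloor e^{s/4}/\sqrt{2q}\rfloor$ projections $\Pi_i$ on $\mathbb{R}^{qs}$ with $\tau(\Pi_i)=1/q$ and pairwise products of norm at most $\eta=5/\sqrt q$. Put $P_i=L_{\Pi_i}(E_1,\ldots,E_K)$. By (5), the density is at least $(1-\epsilon/4)\alpha$.

Fix $T$ with $|T|\le k$. Lemma 4 gives projections $\tilde P_i$, $i\in T$, with $\|P_i-\tilde P_i\|\le\gamma\doteq4k^2\eta$. Their ranges have bounds $(a,b)$, because in each block the nonzero ones are distinct members of the given dictionary.

For $\boldsymbol z_i$ in the range of $P_i$, put $\tilde{\boldsymbol z}_i=\tilde P_i\boldsymbol z_i$ and $R=(\sum_{i\in T}\|\boldsymbol z_i\|^2)^{1/2}$. Then

$$(1-\gamma)R\le\Big(\sum_{i\in T}\|\tilde{\boldsymbol z}_i\|^2\Big)^{1/2}\le R,\qquad\Big\|\sum_{i\in T}(\boldsymbol z_i-\tilde{\boldsymbol z}_i)\Big\|\le\gamma\sqrt k\,R.$$

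Hence the lifted dictionary has bounds $(a-2\gamma\sqrt k,\ b+\gamma\sqrt k)$. Our choice of $q$ gives $2\gamma\sqrt k\le\epsilon$.

Its ambient dimension is $d_0=(qs)^KD$. Given a large $d$, choose the largest $s$ with $d_0\le\epsilon d/4$. Take the direct sum of $\lfloor d/d_0\rfloor$ copies and embed it in $\mathbb{R}^d$. The bounds are unchanged, and the density is at least $(1-\epsilon/4)^2\alpha$. Finally, $s$ is at least a constant multiple of $d^{1/K}$. □

Lemma 4 also bears on a packing problem in quantum information. Chao, Reichardt, Sutherland and Vidick [8] place $m$ qubits with pairwise overlap $\epsilon$ in dimension $m^{O(1/\epsilon^2)}$. The dimension becomes polylogarithmic if each qubit may vanish on an $\epsilon$ fraction of the space.

**Corollary 1.** For $0<\epsilon<1$ and $m\ge3$, there are real symmetric matrices $X_i,Z_i$, $i\in[m]$, of size at most $(\log m)^{C(\epsilon)}$ such that:

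(i) $X_iZ_i=-Z_iX_i$, and $X_i^2=Z_i^2$ is a projection of normalized trace at least $1-\epsilon$;

(ii) $\|AB-BA\|\le\epsilon$ for $A\in\{X_i,Z_i\}$, $B\in\{X_j,Z_j\}$ and $i\ne j$.

*Proof.* Let $q=\lceil(320/\epsilon)^2\rceil$, $K=\lceil q\log(1/\epsilon)\rceil$ and $s=\lceil2\log(2qm^2)\rceil$. Take $\Pi_i$ from Lemma 1. Let $X_i$ and $Z_i$ be the lifts by $\Pi_i$ of the Pauli matrices $(\sigma^x_c)_{c\in[K]}$ and $(\sigma^z_c)_{c\in[K]}$ of $K$ independent qubits. Their size is $(2qs)^K$.

Property (i) follows from the orthogonality of the $Q_c(\Pi_i)$ and from (5). By Lemma 4 with $k=2$ and $\eta=5/\sqrt q$, the matrices $A$ and $B$ are each within $16\eta$ of commuting contractions. Thus $\|AB-BA\|\le64\eta\le\epsilon$. □

## 5. THE INCOHERENCE THRESHOLD

Let $M_d(\alpha,\mu)$ be the largest size of a dictionary in $\mathbb{R}^d$ with density at least $\alpha>0$ and incoherence at most $\mu<1$. Choosing a unit vector from each subspace and comparing volumes gives $M_d(\alpha,\mu)\le e^{O(d)}$.

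Let $\mu_m(\alpha)$ be the infimum of the incoherence over dictionaries of $m$ nonzero subspaces, in any dimension, with density at least $\alpha-1/m$. It is nondecreasing in both $m$ and $\alpha$. Define

$$\mu_*(\alpha)\doteq\lim_{m\to\infty}\mu_m(\alpha),\qquad0<\alpha\le1/2.$$

The next theorem shows that there is no region of unbounded but polynomial growth on either side of this curve.

**Theorem 4.** If $\mu<\mu_*(\alpha)$, then $M_d(\alpha,\mu)$ is bounded in $d$. If $\mu>\mu_*(\alpha')$ for some $\alpha'>\alpha$, then $M_d(\alpha,\mu)\ge\exp(d^c)$ for some $c>0$ and all large $d$.

*Proof.* In the first case, $\mu_m(\alpha)>\mu$ for some $m$, so $M_d(\alpha,\mu)<m$ for all $d$.

In the second case, choose $\alpha_0\in(\alpha,\alpha')$ and $\mu_0\in(\mu_*(\alpha'),\mu)$. There are arbitrarily large dictionaries with density at least $\alpha_0$ and incoherence at most $\mu_0$. Apply Theorem 3 with $k=2$, $a=0$ and $b=\sqrt{1+\mu_0}$, taking $\epsilon$ so small that $(1-\epsilon)\alpha_0\ge\alpha$ and $(b+\epsilon)^2\le1+\mu$. □

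One might expect that $\mu_*(\alpha)=\sqrt\alpha$ for every $\alpha$. This holds at infinitely many redundancies $1/\alpha$, integer and noninteger, but it fails on an interval.

**Theorem 5.**

(a) $\sqrt\alpha\le\mu_*(\alpha)\le\lfloor1/\alpha\rfloor^{-1/2}$. In particular, $\mu_*(\alpha)=\sqrt\alpha$ when $1/\alpha$ is an integer.

(b) $\mu_*(\alpha)=\sqrt\alpha$ when $1/\alpha=4\cos^2(\pi/\ell)$ for an integer $\ell\ge4$.

(c) $\mu_*(\alpha)>\sqrt\alpha$ when $2<1/\alpha\le2.19$.

*Proof.* (a) For the lower bound, cut the subspaces down to a common dimension and use (3). For the upper bound, use the projections $F_{1,1},\ldots,F_{K,1}$ in the proof of Lemma 3, with $n=\lfloor1/\alpha\rfloor$ and $K$ arbitrary.

(b) We use the following result of Jones [14]. For these $\alpha$ and every $m$, there is a finite-dimensional $C^*$-algebra with a tracial state and projections $e_1,\ldots,e_m$ of trace $\alpha$ such that

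$$e_je_{j\pm1}e_j=\alpha e_j,\qquad e_je_l=e_le_j\quad(|j-l|\ge2).$$

Only neighboring projections have the desired relation. We extend it to all pairs using Jones's braid elements.

Let $t=\exp(2\pi\sqrt{-1}/\ell)$ and $w=1+t$, so that $\alpha=t/w^2=|w|^{-2}$. The elements $g_j=we_j-1$ are unitary. Expanding gives

$$g_jg_{j+1}g_j-g_{j+1}g_jg_{j+1}=(w^3\alpha-w^2+w)(e_j-e_{j+1})=0.$$

Hence conjugation by $g_jg_{j+1}$ sends $e_j$ to $e_{j+1}$.

Define $E_1=e_1$ and $E_j=g_jE_{j-1}g_j^{-1}$ for $2\le j\le m$. Then $E_j$ commutes with $g_l$ for $l\ge j+2$. So conjugation by $g_jg_{j+1}$ sends the pair $(E_{j-1},e_j)$ to $(E_j,e_{j+1})$. By induction, $E_je_{j+1}E_j=\alpha E_j$. Consequently,

$$E_jg_{j+1}E_j=(w\alpha-1)E_j=-w^{-1}E_j,$$

and

$$E_jE_{j+1}E_j=(E_jg_{j+1}E_j)(E_jg_{j+1}E_j)^*=\alpha E_j.$$

For $l>j+1$, conjugation by $g_l\cdots g_{j+2}$ fixes $E_j$ and sends $E_{j+1}$ to $E_l$. Thus $E_jE_lE_j=\alpha E_j$ for all $l>j$.

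The tracial state is a convex combination of the normalized traces of the irreducible representations. In one of these representations, $e_1$ has normalized trace at least $\alpha$. The $E_j$ are all conjugate to $e_1$, so their images form a dictionary of $m$ subspaces with density at least $\alpha$ and incoherence $\sqrt\alpha$.

(c) Suppose that $\alpha<1/2$ and $\mu_*(\alpha)=\sqrt\alpha$. After taking direct sums and passing to subspaces, we obtain a sequence of dictionaries of $m\to\infty$ subspaces of equal dimension, with density $\rho\to\alpha$ and incoherence $\mu\to\sqrt\alpha$. Put $B=\frac1m\sum_lP_l$. Since $\tau(P_iP_j)\le\rho\mu^2$ for $i\ne j$,

$$\tau\big((B-\rho I)^2\big)\le\rho\mu^2+\rho/m-\rho^2\to0.$$

By the Cauchy–Schwarz inequality, for any sequence of matrices $Y$ of bounded norm,

$$\frac1{m-2}\sum_{l\ge3}\tau(P_lY)=\alpha\,\tau(Y)+o(1). \tag{10}$$

Let $G$ project onto $(S_1+S_2)^\perp$, so that $\tau(G)=1-2\rho$. Since $P_1+P_2\preceq(1+\mu)(I-G)$, we have

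$$G\preceq I-\frac{P_1+P_2}{1+\mu}.$$

For $l\ge3$, the matrix $D_l=2\mu^2P_l-P_l(P_1+P_2)P_l$ is positive semidefinite. Therefore

$$P_lGP_l\preceq\kappa P_l+D_l,\qquad\kappa\doteq1-\frac{2\mu^2}{1+\mu}\ge0.$$

The rank of $P_lGP_l$ is at most that of $G$. Compressing the last inequality to the range of $P_lGP_l$ and taking traces gives

$$\tau(P_lG)\le\kappa\,\tau(G)+\tau(D_l).$$

Average over $l\ge3$. By (10), the left hand side tends to $\alpha(1-2\alpha)$, and the average of $\tau(D_l)$ tends to $2\alpha^2-2\alpha^2=0$. Dividing by $1-2\alpha>0$, we obtain

$$\alpha\le1-\frac{2\alpha}{1+\sqrt\alpha}.$$

With $y=\alpha^{-1/2}$, this is $y^3+y^2-3y-1\ge0$. The cubic is increasing for $y\ge1$ and is negative at $y=1.48$. Hence $1/\alpha>1.48^2>2.19$. □

## 6. CONCLUSION

For subspaces of large dimension and large redundancy, the Welch bound gives the true limit of mutual subspace incoherence, even for dictionaries of stretched exponential size. In this regime, certifying the separation of $k$ components by incoherence takes about $4k^2r$ dimensions, compared with about $16k^2r$ for Gaussian dictionaries. At any fixed order, the restricted isometry bounds available to such large dictionaries are decided, up to $\epsilon$, by dictionaries of constant size.

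These results are asymptotic, and the dimensions in (7) are far too large for practical use. We have not determined whether $\exp(d^c)$ can be replaced by $\exp(cd)$ arbitrarily close to the Welch bound, or whether the dependence of $r$ on $n$ in (7) can be removed. Theorem 1 does not cover $d=2r$ exactly, and Theorem 5 does not determine the whole curve $\mu_*$.
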